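# The Price of a Link: Tight Bounds for Self-Adjusting Complete Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Avin, Mondal and Schmid showed that a complete binary tree network serving a single source can adjust to its traffic with a constant competitive ratio. In their model, moving a node costs as much as the distance it travels. We determine how far this result depends on that price. If a reconfiguration instead costs $\alpha$ per new link, no value of $\alpha$ admits a constant ratio. On $n$ nodes, with the usual additive constant allowed, the optimal ratio is $\Theta(\log n/\alpha+\log\log\log n)$ for both deterministic and randomized algorithms. Without an additive constant, the optimal deterministic ratio is $\Theta(\log n/\alpha+\log\log n/\log\log\log n)$. We derive both bounds from a characterization, up to absolute constants, for every positive nondecreasing concave price of interchanging two nodes as a function of their distance.

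## 1 Introduction

Optical switches let a datacenter rewire itself while it runs. Bringing a busy destination close to a source shortens its routes, but rewiring has a cost, and it must be decided before the future traffic is known.

Avin, Mondal and Schmid [1] studied this tradeoff for one source attached to the root of a complete binary tree. A request costs the depth of the requested item, and swapping an item with its parent costs one unit. They gave deterministic and randomized algorithms that are *dynamically optimal*, that is, constant competitive. The constant was later reduced to 12 [2].

This paper asks whether dynamic optimality survives other prices for reconfiguration. In [1], interchanging two items at distance $d$ costs $\Theta(d)$. The resulting network, however, has at most six new links, whatever $d$ is, and other models of reconfigurable networks charge for the links that change [5, 9]. Very cheap links clearly favor an offline algorithm, which can fetch each item just before it is needed. One might expect a constant ratio to return once a link costs as much as a route to a leaf. It does not.

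**Theorem 1.** *Let the network be a complete binary tree on $n\ge 31$ items with all levels full. Suppose it may be rewired into any other such tree at cost $\alpha>0$ per new link. With an additive constant allowed, the optimal competitive ratio, deterministic or randomized, is*
$$\Theta\left(\frac{\log n}{\alpha}+\log\log\log n\right).$$
*With no additive constant (the strict ratio used in [1]), the optimal deterministic ratio is*
$$\Theta\left(\frac{\log n}{\alpha}+\frac{\log\log n}{\log\log\log n}\right).$$

The triple logarithm has a simple origin. Up to constant factors, an item has about $\log\log n$ possible depths. If it is too deep, its requests are expensive. If it is too shallow, it occupies space that other items need. We force an online algorithm to find the right depth by binary search, paying for each probe, while the offline algorithm moves the item once.

We prove more generally that the ratio depends on how long the price stays flat. Let $H$ be the height of the tree, and let an interchange at distance $d$ cost $\varphi(d)>0$. We call $\varphi$ a *price* if $\varphi(d)$ is nondecreasing and $\varphi(d)/d$ is nonincreasing. Every nondecreasing concave function on $[0,\infty)$ that is positive away from zero qualifies. Define
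$$R=\frac{H}{\varphi(H)},\qquad F=\max\Big\{\frac ba:\ a,b\in\{1,\dots,H\},\ \varphi(b)\le2\varphi(a)\Big\},\qquad \Lambda=\log(4F).$$

**Theorem 2.** *For every price, with an additive constant allowed, the optimal competitive ratio is $\Theta(R+\log\Lambda)$, both for deterministic and for randomized algorithms.*

**Theorem 3.** *For every price, the optimal strict competitive ratio of deterministic algorithms is $\Theta(R+\Lambda/\log\Lambda)$.*

All hidden constants are absolute, so the price may depend on $n$. Under either definition of the ratio, dynamic optimality is therefore possible exactly when $R$ and $F$ stay bounded. Some instances follow.

| Price $\varphi(d)$ | With additive constant | Strict, deterministic |
|---|---|---|
| $d$ (the model of [1], up to a factor 2) | $\Theta(1)$ | $\Theta(1)$ |
| $\alpha d$, for $\alpha\ge1$ | $\Theta(1)$ | $\Theta(1)$ |
| $\alpha\sqrt d$ | $\Theta(1+\sqrt{\log n}/\alpha)$ | $\Theta(1+\sqrt{\log n}/\alpha)$ |
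| $\alpha+d$, for $16\le\alpha\le H$ | $\Theta(\log\log\alpha)$ | $\Theta(\log\alpha/\log\log\alpha)$ |
| $\alpha$, for $\alpha\ge H$ | $\Theta(\log\log\log n)$ | $\Theta(\log\log n/\log\log\log n)$ |

**Paper Organization.** Section 2 defines the model, and Section 3 proves the lower bounds. Sections 4 and 5 give matching algorithms for Theorems 2 and 3. Section 6 deduces Theorem 1. Section 7 discusses earlier work and the ideas taken from it, and Section 8 concludes.

## 2 Model and Preliminaries

There are $n=2^{H+1}-1$ servers, $H\ge1$, forming a complete binary tree. Each server hosts one item. The root has depth 0, and *level* $d$ consists of the $2^d$ servers of depth $d$. A sequence $\sigma$ of requests to items arrives online. Logarithms are binary.

**Definition 1 (Cost).** The *access cost* of a request is the current depth of its item. Before the first request and after each request, an algorithm may perform any number of *interchanges*. An interchange exchanges the items on two servers at distance $d$, at *adjustment cost* $\varphi(d)$. The cost of an algorithm is the sum of its access and adjustment costs.

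We write $\mathrm{On}$ and $\mathrm{Opt}$ for an online algorithm and an optimal offline algorithm, and also for their costs. They start from the same tree.

**Definition 2 (Competitive Ratio).** $\mathrm{On}$ is *$\rho$-competitive* if $\mathbb E[\mathrm{On}]\le\rho\cdot\mathrm{Opt}+B$ for every $\sigma$, where $B$ may depend on $n$ and $\varphi$ only. It is *strictly* $\rho$-competitive if $B=0$. The adversary is oblivious to the random bits of $\mathrm{On}$.

In [1], an interchange requires an access to one of its items. We do not impose this. For a flat price $\alpha\ge H$, imposing it would change all costs by at most a factor of two.

Since $\varphi(d)/d$ is nonincreasing, $\varphi(d+d')\le\varphi(d)+\varphi(d')$. Together with monotonicity, this gives a fact that we use repeatedly.

$(*)$ *If the depth of an item changes by at least $\delta\ge1$ during some period, then the interchanges involving it in that period cost at least $\varphi(\delta)$ in total.*

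## 3 Flat Prices: Three Lower Bounds

### 3.1 Fetching in Advance

**Lemma 4.** *Every randomized online algorithm has ratio at least $R/2$.*

*Proof.* Request independent uniformly random items. More than half of the servers are leaves, so $\mathrm{On}$ pays at least $H/2$ per request in expectation. An offline algorithm moves each item to the root before it is requested, and pays at most $\varphi(H)$ per request. ∎

### 3.2 Searching for the Right Depth

Our main lower bound interleaves many copies of the binary search adversary of Bubeck and Rabani [7]. Their adversary has two request types, which penalize opposite ends of a range of states. A request in a tree penalizes only deep positions. We obtain the opposite penalty by making the copies compete for the shallow servers.

**Lemma 5.** *Let $a,b,k$ be positive integers with*
$$3a\cdot2^{2^k}\le b\le\min\{H,\varphi(a)\}\quad\text{and}\quad\varphi(b)\le2\varphi(a).$$
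*Then every randomized online algorithm has ratio at least $(k-1)/56$.*

*Proof.* Put $p=\varphi(a)$. For $0\le j<2^k$ let
$$\theta_j=a2^j,\qquad W_j=2^{4\theta_j},\qquad\lambda_j=4\theta_j+1.$$
Level $\lambda_j$ has $2W_j$ servers, and $\lambda_j\le5\theta_j\le b$.

*One game.* A game uses one item and has $k$ rounds. It starts with $(lo,hi)=(0,2^k)$. Each round takes the midpoint $j=(lo+hi)/2$ and uses a fresh fair coin to choose one of two actions.

- *Burst:* request the item $\lceil p/\theta_j\rceil$ times, and set $hi=j$.
- *Pause:* wait for $W_j$ ticks of a global clock, and set $lo=j$.

The *outcome* $J$ is the final value of $lo$. The bursts of a game have distinct midpoints larger than $J$. Its pauses have distinct midpoints at most $J$, so together they last fewer than $2W_J$ ticks.

*The sequence.* Let $M=2W_{2^k-1}$, and number the items initially on level $\lambda_{2^k-1}$ from $0$ to $M-1$. In tick $t=1,2,\dots$, the games whose pauses expire resume one after another. Then, if $t\le G$, a new game starts with item $t\bmod M$. Each game runs until it pauses or finishes. Unfinished games use distinct items, and all $G$ games finish within $G+M$ ticks. The sequence $\sigma$ consists of the requests generated in this way.

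*Offline cost.* When a game with outcome $J$ starts, at most $2W_J-1$ other games with that outcome are unfinished. We can therefore place its item on level $\lambda_J$ without disturbing any unfinished game, and keep it there until the game ends.

All these interchanges stay within depth $b$, so each costs at most $\varphi(2b)\le4p$. Since $\theta_j\le p$, the requests of the game cost at most
$$\sum_{j>J}\frac{2p}{\theta_j}\cdot5\theta_J\le10p.$$
Thus $\mathrm{Opt}\le14pG$.

*Online cost.* Consider a round with midpoint $j$. Let $d$ be the depth of its item after $\mathrm{On}$ has reacted to all earlier requests. Call the round *unlucky* if it is a burst and $d\ge2\theta_j$, or a pause and $d<2\theta_j$. The coin is independent of the past, so the expected number of unlucky rounds is $kG/2$.

Call a round *parked* if it is a pause throughout which the item has depth less than $3\theta_j$. Such a round contains the beginnings of $W_j$ ticks. At any moment, fewer than $2^{3\theta_j}$ items have depth less than $3\theta_j$. The number of parked rounds is thus at most
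$$(G+M)\sum_{j\ge1}\frac{2^{3\theta_j}}{W_j}=(G+M)\sum_{j\ge1}2^{-\theta_j}\le\frac{G+M}2.$$

Take an unlucky round that is not parked. Either it is a burst served entirely at depth at least $\theta_j$, or the depth of its item changes by at least $\theta_j\ge a$ during the round. In the first case its requests cost at least $p$. In the second case, by $(*)$, the interchanges involving its item cost at least $p$.

Rounds of the same item are disjoint, so an interchange is counted at most twice. Hence
$$\mathbb E[\mathrm{On}]\ge\frac p2\left(\frac{kG}2-\frac{G+M}2\right).$$
Averaging Definition 2 over $\sigma$ and letting $G\to\infty$ gives $14\rho\ge(k-1)/4$. ∎

### 3.3 Making Room in a Full Tree

A strictly competitive algorithm faces a further obstacle. It cannot afford to push any item far below its initial depth, so bringing up one item requires a long chain of moves.

**Lemma 6.** *Let $r\ge2$ be an integer with $(2r)^{r+1}\le F$. Then every deterministic online algorithm has strict ratio at least $r/9$.*

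*Proof.* Let $a,b$ attain $F$, and put $p=\varphi(a)$ and $c=2ra$. Let $d_0(v)$ be the initial depth of $v$, and fix an item $z$ with $d_0(z)=b$. Set $w(z)=c$, and $w(v)=\max\{c,d_0(v)\}$ for $v\ne z$. An item $v$ is *overdue* if its depth in the tree of $\mathrm{On}$ exceeds $r\,w(v)$.

We first show that if no item is overdue, then $\mathrm{On}$ has spent at least $rp/2$. In that case $z$ has risen from depth $b$ to depth at most $rc$. The number of items of depth at most $h$ never changes. So for every integer $h\in[rc,b)$, some item has sunk from depth at most $h$ to depth more than $h$. The intervals from the initial to the current depths of the sunken items therefore cover $[rc,b]$.

Let $h_j=rc(2r)^{j-1}$ for $1\le j\le r$. The windows $(h_j,2h_j)$ lie in $[rc,b]$, because $2h_r=a(2r)^{r+1}\le b$. If the interval of $v$ meets window $j$, then $w(v)<2h_j$. The interval then ends before $2rh_j$, and meets no later window.

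Each window is thus covered by its own set of items, whose depth changes sum to at least $a$. By $(*)$ and subadditivity, the interchanges of these items cost at least $p$ when summed item by item. Each interchange involves two items, so $\mathrm{On}$ has spent at least $rp/2$.

The adversary requests an overdue item as long as the total cost of $\mathrm{On}$ is below $rp/2$. Every such request costs at least 1, so the sequence ends, with $\mathrm{On}\ge rp/2$.

Every requested item other than $z$ sank by at least $a$ before it was requested. By $(*)$ there are fewer than $r$ such items. Since $2^c>r$, some item initially on level $c$ is never requested. Offline, we interchange it with $z$ at the start, at cost at most $\varphi(2b)\le4p$. Every requested item $v$ then has depth at most $w(v)$, so
$$\mathrm{Opt}\le4p+\mathrm{On}/r\le9\,\mathrm{On}/r.\qquad∎$$

**Corollary 7.** *Every randomized online algorithm has ratio $\Omega(R+\log\Lambda)$. Every deterministic online algorithm has strict ratio $\Omega(R+\Lambda/\log\Lambda)$.*

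*Proof.* Lemma 4 gives the term $R$. Every ratio is at least 1, so we may assume that $F$ is large. Lemma 6 applies with $r=\Theta(\log F/\log\log F)$, which proves the second statement.

For the first, let $a,b$ attain $F$. If $\varphi(a)<a\sqrt F$, then $R\ge b/\varphi(b)>\sqrt F/2$, and Lemma 4 suffices. Otherwise Lemma 5 applies to $a$ and $\lfloor a\sqrt F\rfloor$, with $k=\log\log F-O(1)$. ∎

## 4 Deterministic Algorithm

### 4.1 Scales, Bands and Phases

Move-Half [1] halves the depth of each requested item. Under a linear price, the costs of successive halvings form a geometric series. Under a flat price they are all equal, and halving step by step is too expensive. We therefore group the depths into bands on which the price is nearly flat, and use binary search within each band. This subsection develops the accounting shared by both of our algorithms.

Let $\ell_0=0$ and $\ell_x=2^{x+1}$ for $x\ge1$. The *scales* are $0,\dots,m$, where $m$ is the largest index with $\ell_m\le H$. Note that $2^m\le H$.

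Partition the scales greedily into *bands* $B_1,\dots,B_g$. Band $B_i$ starts at the first unused scale $x_i$ and has *weight* $p_i=\varphi(2^{x_i})$. It contains all scales $x\ge x_i$ with $\varphi(2^x)\le2p_i$. Put $x_{g+1}=m+1$ and $D_i=\ell_{x_{i+1}}$, so that $D_g>H$. Then
$$|B_i|\le\Lambda-1,\qquad 2p_i<p_{i+1}\le4p_i\ \ (i<g),\qquad D_i\le8Rp_i,\qquad\varphi(2D_i)\le16p_i.\tag{1}$$
The first bound follows from the definition of $F$. For the others, let $y$ be the last scale of $B_i$, and use subadditivity together with $D_i=4\cdot2^y$, $\varphi(2^y)\le2p_i$ and $2^y\le R\,\varphi(2^y)$. In particular, an interchange within depth $D_i$ costs at most $16p_i$.

*Step* $t\ge1$ consists of request $t$ and the online reaction to it. The tree of $\mathrm{Opt}$ at step $t$ is the tree in which it serves that request. Its tree at step 0 is the initial tree.

For each band $B_i$ and each item $v$, our algorithms partition the steps $0,\dots,|\sigma|$ into intervals, called *phases*. Such a phase $P$ has weight $p(P)=p_i$, and we write $q(P)$ for the number of requests to $v$ in it. Some phases receive a *label* $x(P)\in B_i$. A phase of $v$ with label $x$ is

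- *held* if $\mathrm{Opt}$ has $v$ at depth less than $2^x$ in all its steps;
- *far* if it is not held and $\mathrm{Opt}$ has $v$ at depth more than $\lfloor2^{x-1}\rfloor$ in all its steps;
- *crossing* otherwise.

$\mathrm{Opt}$ pays for the far and crossing phases of all bands at once.

**Lemma 8.** *Summing over all bands and items,*
$$\sum_{P\text{ far}}2^{x(P)}q(P)\le4\,\mathrm{Opt},\qquad\sum_{P\text{ crossing}}p(P)\le12\,\mathrm{Opt}.$$

*Proof.* Consider a request that $\mathrm{Opt}$ serves at depth $d$. It is counted in at most one phase per band. The far phases among these have distinct labels $x$ with $2^x\le2d$. Their contributions sum to at most $4d$, which proves the first bound.

For the second, let $I_x=[\lfloor2^{x-1}\rfloor,2^x]$, and let $w_x$ be its length. These intervals have disjoint interiors, and $p_i\le\varphi(2^x)\le2\varphi(w_x)$ for $x\in B_i$.

During a crossing phase with label $x$, $\mathrm{Opt}$ moves the item across all of $I_x$. Suppose that an interchange between the first and last steps of the phase moves the item across the depth interval $J$. Charge it $p_i|J\cap I_x|/w_x$. The charges made by the phase sum to at least $p_i$.

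Now fix an interchange at distance $d$ and one of its two items. Then $|J|\le d$, and at most one phase per band makes a charge. Labels with $w_x\ge d$ charge at most
$$\sum_x\frac{2\varphi(w_x)}{w_x}|J\cap I_x|\le\frac{2\varphi(d)}d|J|\le2\varphi(d).$$
A label with $w_x<d$ charges at most $p_i\le2\varphi(d)$. The weights more than double from band to band, so these charges sum to at most $4\varphi(d)$. Counting both items, the interchange is charged at most $12\varphi(d)$. ∎

Held phases may cost $\mathrm{Opt}$ nothing. They are limited instead by the number of shallow servers. Each algorithm will designate certain actions as *$x$-events*. Every event is *owned* by a phase that contains its step.

**Lemma 9.** *Fix a band. Suppose that each phase owns at most one $x$-event for each $x$. Suppose also that during each held phase with label $x$, at least $2^{\ell_x}$ $x$-events occur that are owned by phases of other items. Let $Q$ be the number of phases that own an event. Then at most $5Q/4$ phases are held, and at most $3Q/4$ of the owners are held.*

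*Proof.* Let $x\ge1$. There are at most $Q$ $x$-events. Each occurs during at most $2^{2^x}-1$ held phases with label $x$, since that is the number of servers of depth less than $2^x$. The held phases with positive labels therefore number at most
$$Q\sum_{x\ge1}\frac{2^{2^x}-1}{2^{2^{x+1}}}=Q\sum_{x\ge1}\left(2^{-2^x}-2^{-2^{x+1}}\right)=\frac Q4.$$

Let $Z$ be the number of held phases with label 0, and let $Z'\le Z$ of them be owners. Map each of the $Z$ phases to the owner of a 0-event of another item that occurs during it. At the step of that event, $\mathrm{Opt}$ has the item of the held phase at the root. Hence the map is injective, and no phase in its image is held with label 0. This gives $Z\le Q-Z'$, so $Z\le Q$ and $Z'\le Q/2$. ∎

### 4.2 The Bisect-Push Algorithm

Each band runs its own reservation process. In band $B_i$, an item is either *idle* or is *testing* one scale $x\in B_i$. While testing $x$, it holds an exclusive reservation for a server on level $\ell_x$. Each such level has a pointer that visits its servers cyclically. Initially all items are idle.

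> **Algorithm 1: Bisect-Push in band $B_i$, upon a request to $v$**
>
> Apply at most one of the following rules.
>
> 1. If $v$ is idle and this is its $\lceil p_i/D_i\rceil$-th request since becoming idle, set $(v.lo,v.hi)=(x_i-1,x_{i+1})$ and call Next$(v)$.
> 2. If $v$ is testing $x>x_i$ and this is its $\lceil p_i/\ell_x\rceil$-th request since the test began, release its reservation, set $v.hi=x$ and call Next$(v)$.
>
> **Next$(u)$:**
>
> 1. If $u.hi=u.lo+1$, make $u$ idle and return. Its phase is *completed* in this step, with label $u.lo$.
> 2. Otherwise $u$ starts testing $x=\lfloor(u.lo+u.hi)/2\rfloor$. It reserves the server under the pointer of level $\ell_x$, and the pointer advances.
> 3. If another item $u'$ held that reservation, $u'$ is *evicted*. Set $u'.lo=x$ and call Next$(u')$.

The recursion ends because successive calls test increasing scales. A phase tests each scale at most once. By (1), it contains at most $\kappa=\lceil\log\Lambda\rceil+1$ calls of Next for its item, and at most $\kappa-1$ tests. Uncompleted phases have no label.

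The reservations determine the tree as follows. An item that is idle in $B_g$ has no *home* and may be anywhere. For any other item, let $j$ be the least index such that it has reservations in all of $B_j,\dots,B_g$. Its home is the server it has reserved in $B_j$. Different items have different homes. After all bands have processed a request, Bisect-Push brings every item that has a home to that home.

**Theorem 10.** *Bisect-Push is $O(R+\log\Lambda)$-competitive.*

We first bound its cost in terms of its phases.

**Lemma 11.** *Bisect-Push can be implemented at cost at most $(65\kappa+16R)\sum_Pp(P)$, where the sum is over all phases.*

*Proof.* *Access cost.* In band $B_i$, assign a request a *toll*. The toll is $D_i$ if the item is idle, $\ell_x$ if it is testing $x>x_i$, and 0 if it is testing $x_i$.

The tolls cover the access cost. An item without a home pays $D_g>H$. An item whose home is at a scale $x>x_j$ of $B_j$ pays $\ell_x$. An item whose home is at scale $x_j$ is either at the root, if $j=1$, or is idle in $B_{j-1}$ and pays $D_{j-1}=\ell_{x_j}$.

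A phase has one idle period and at most $\kappa-1$ tests. One with toll $\ell>0$ collects at most $\ell\lceil p_i/\ell\rceil\le p_i+\ell$. These values of $\ell$ are distinct powers of two, each at most $D_i$. So the phase collects at most $\kappa p_i+2D_i\le(\kappa+16R)p_i$.

*Adjustment cost.* For each item away from its home, draw an arc from its server to its home. The arcs form disjoint paths and cycles, and the last server of each path hosts an item without a home. For a path or cycle $s_0,\dots,s_h$, interchange along
$$(s_{h-1},s_h),\ (s_{h-2},s_{h-1}),\ \dots,\ (s_0,s_1).$$
This brings all the items home and uses each arc at most once.

Consider the arc of an item $v$. Let $B_i$ be the band of largest index in which Next$(v)$ was called in this step. If $i=g$, the arc costs at most $16p_g$.

If $i<g$, then $v$ has reservations in all of $B_{i+1},\dots,B_g$, since otherwise its home would not have changed. Its old and new homes therefore have depth at most $D_{i+1}$, and the arc costs at most $16p_{i+1}\le64p_i$.

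Charge the arc to that call of Next. Each phase is charged at most $64\kappa p_i$. ∎

*Proof of Theorem 10.* A test of $x_i$ can end only by eviction, so $hi>x_i$ always holds in band $B_i$. A completed phase thus has a label $x\in B_i$, and it has the following two properties.

First, its item was evicted from level $\ell_x$. The pointer made a full turn during that test, so other items made $2^{\ell_x}$ reservations on the level. Taking reservations on level $\ell_x$ as the $x$-events, Lemma 9 applies.

Second, the final value of $hi$ was $x+1$. Hence the item was requested at least $p_i/\ell_{x+1}$ times, that is, $p(P)\le4\cdot2^xq(P)$. By Lemma 8, the far and crossing phases have total weight at most $28\,\mathrm{Opt}$.

Suppose a band has $C$ completed phases, of which $Y$ are far or crossing. It has at most $C+n$ phases in all. Lemma 9 gives $C-Y\le\frac34(C+n)$, so $C+n\le4Y+4n$. Summing over the bands with their weights,
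$$\sum_Pp(P)\le112\,\mathrm{Opt}+8np_g.$$
Lemma 11 completes the proof. ∎

Theorem 10 and Corollary 7 prove **Theorem 2**.

## 5 Strictly Competitive Trees

Bisect-Push may move an item without a home anywhere, which is why it needs an additive constant. Our second algorithm, Stride-Push, lowers items by only a few scales at a time.

Let $s=\lceil\frac12\log\Lambda\rceil$ and $K=\lceil\Lambda/s\rceil$. Then $K=O(\Lambda/\log\Lambda)$ and $2^s=O(K)$. The *checkpoints* of $B_i$ are those of $x_i,x_i+s,x_i+2s,\dots$ that lie in $B_i$. There are at most $K$ per band. Let $x^+$ be the next checkpoint after $x$, in any band, or $m+1$ if there is none. For $x\in B_i$ we have $x^+\le\min\{x+s,x_{i+1}\}$.

Each band keeps a list of all items, initially sorted by depth. It also keeps a counter for each item, initially zero. For a checkpoint $x$, let $S_x$ consist of the first $2^{\ell_x+1}-1$ items in the list of its band. This is the number of servers of depth at most $\ell_x$. Let $S_x^*$ be the intersection of $S_y$ over all checkpoints $y\ge x$.

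> **Algorithm 2: Stride-Push, upon a request to $v$**
>
> 1. In each band $B_i$, find the largest checkpoint $x\in B_i$ with $v\notin S_x$. If there is one, add the *toll* $\ell_{x^+}$ to the counter of $v$.
> 2. In each band $B_i$ where this counter is now at least $Kp_i$, reset it and *promote* $v$ to the front of the list. This *completes* the phase of $v$ in that band.
> 3. For all checkpoints $x$ in decreasing order: if $v\in S_x^*$ and $v$ has depth more than $\ell_x$, interchange it with an item $u\notin S_x^*$ of depth at most $\ell_x$.

**Theorem 12.** *Stride-Push is strictly $O(R+\Lambda/\log\Lambda)$-competitive.*

**Lemma 13.** *Stride-Push is well defined, and its cost is at most 33 times the sum of its tolls.*

*Proof.* We maintain the invariant that every item of $S_x^*$ has depth at most $\ell_x$. It holds initially, and promotions can add only $v$ to these sets.

In line 3 the item $u$ exists, because $S_x^*$ has at most $2^{\ell_x+1}-1$ members and one of them is deeper than $\ell_x$. At that moment $v$ has depth at most $\ell_{x^+}$, since either $x^+$ has been processed or $x^+=m+1$. So $u$ ends at depth at most $\ell_{x^+}$. As $u\notin S_y^*$ for all $y\le x$, the invariant still holds for $u$. Line 3 thus restores it for all items.

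By the invariant, the depth of a requested item is at most its largest toll, or is zero if it pays none. So the tolls cover the access cost.

If no band promotes $v$, there is no interchange. Otherwise let $B_i$ be the band of largest index that does. Interchanges then occur only at checkpoints of $B_1,\dots,B_i$. By (1) they cost at most $16K\sum_{j\le i}p_j\le32Kp_i$. The phase just completed in $B_i$ has collected at least $Kp_i$ in tolls. ∎

*Proof of Theorem 12.* Label each phase that has a positive toll with the largest checkpoint found for it in line 1. A phase $P$ with label $x$ collects at most $2^{x+s+1}q(P)$. By (1) it also collects at most $(K+8R)\,p(P)$. If it is completed, it collects at least $Kp(P)$.

Regard a promotion as an $x$-event for every $x$, owned by the phase it completes. Consider a held phase of $v$ with label $x$. At its start, $v$ is at list position at most $2^{2^x}-1\le2^{\ell_x}$. Indeed, either $v$ has just been promoted, or the phase contains step 0 and the initial depth of $v$ is less than $2^x$.

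Later in the phase $v\notin S_x$, so its position is at least $2^{\ell_x+1}$. At least $2^{\ell_x}$ promotions of other items have occurred in between, so Lemma 9 applies. In each band, the held phases therefore number at most five times the completed phases that are far or crossing.

Let $X$ be the total toll of all far phases. By Lemma 8, $X\le2^{s+3}\mathrm{Opt}=O(K)\cdot\mathrm{Opt}$. The completed far phases have total weight at most $X/K$, and the crossing phases at most $12\,\mathrm{Opt}$. Hence the held phases have total weight at most $5X/K+60\,\mathrm{Opt}$. The sum of all tolls is at most
$$X+(K+8R)\left(\frac{5X}K+72\,\mathrm{Opt}\right)=O(K+R)\cdot\mathrm{Opt}.$$
Lemma 13 completes the proof. ∎

Theorem 12 and Corollary 7 prove **Theorem 3**.

## 6 Paying per Link

We now view the items themselves as the nodes of the network, and count the link from the source to the root as one of its $n$ links. A rewiring may move whole subtrees with few new links. In a complete tree, however, it cannot change many depths cheaply.

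**Lemma 14.** *A rewiring between two complete trees that creates $k$ links changes the depths of at most $16k$ items.*

*Proof.* The rewiring also deletes $k$ links. Call an item *touched* if it is an endpoint of a created or deleted link. At most $4k$ items are touched. Call an item *blocked* if every downward path from it to a leaf of the old tree contains a touched item, endpoints included.

An untouched blocked item has two blocked children. If $U$ items are blocked and untouched, then $2U\le U+4k$. So at most $8k$ items are blocked.

An unblocked item of depth $d$ has a path of length $H-d$ to a leaf on which no item is touched. This path survives the rewiring, and its end still has degree one, so it is still a leaf. The new depth of the item is therefore at least $d$.

Thus at most $8k$ items decrease their depth. Exchanging the two trees shows that at most $8k$ increase it. ∎

*Proof of Theorem 1.* Compare the link model with the flat price $\varphi\equiv\alpha$. An interchange creates at most six links, so every algorithm for the flat price runs in the link model at no more than six times its cost.

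Conversely, an algorithm for the flat price can keep every item at the depth it has under a given algorithm for the link model. If an item has the wrong depth, its target level contains another item of the wrong depth, and interchanging them corrects the first. By Lemma 14, this simulation increases the cost by a factor of at most 16.

Both simulations work online and offline, and neither adds a constant. The optimal ratios of the two models thus differ by a factor of at most 96. For the flat price, $R=H/\alpha$ and $F=H$, so $\Lambda=\Theta(\log\log n)$. Theorems 2 and 3 give the result. ∎

## 7 Related Work

Our proofs use no external theorem, but they draw on several earlier ideas.

**Self-Adjusting Complete Trees.** The problem was introduced in [1], which proves a working set lower bound and ratios of 64 for Move-Half and 60 for Random-Push. Avin et al. [2] improve the latter to 16 and give the deterministic 12-competitive algorithm Rotor-Push. Both papers use unit-cost swaps between neighbors, so the case $\varphi(d)=d$ of our upper bounds is due to them. Our cyclic pointers play the role of the rotors in [2]. Levels of doubly exponential size are implicit in Move-Half and go back to Iacono's working set structure (see [4]).

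**Metrical Task Systems.** The closest technical precedent is by Bubeck and Rabani [7, Theorem 4]. They show that on a uniform metric with $N$ states and two possible requests, the worst-case deterministic and randomized ratios are both $\Theta(\log N)$. A single game in Lemma 5 follows their Lemma 10. The phases of Bisect-Push are in the spirit of their algorithm and of Borodin, Linial and Saks [6]. The additional work here is to replace the second request type by competition for servers, in both the lower and the upper bound, and to handle all prices and the strict ratio.

**Lists and Caches.** Comparing an online cache with a smaller offline one, as Lemma 9 does, originates with Sleator and Tarjan [14]. Reingold, Westbrook and Sleator [13] use counters to delay expensive moves in lists. Martínez and Roura [10] and Munro [11] observed that cheap rearrangements can destroy constant competitiveness for lists. Lemma 4 is an effect of that kind, whereas Lemmas 5 and 6 persist however expensive a link is. Chrobak and Noga [8] treat lists with arbitrary access costs, but with free forward moves of the requested item.

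**Unordered Trees.** Munro, Peng, Wild and Zhang [12] refute dynamic optimality for tournament heaps. Their trees can change shape, while ours stay complete.

**Reconfigurable Networks.** Prices per link are used for online $b$-matching [5] and for search tree networks [9]. Avin [3] studies static optimality when one payment buys an entirely new search tree. Our results do not cover that price model.

## 8 Conclusion

We determined the competitive ratio of self-adjusting complete binary trees, up to absolute constants, for every concave interchange price. Dynamic optimality holds exactly when the price is at least proportional to the distance and doubles whenever the distance grows by a fixed factor, up to the height of the tree. A price per link fails the second condition for every $\alpha$.

We have not determined the strict ratio of randomized algorithms. It lies between the bounds of Theorems 2 and 3.
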